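# Implications, walks, and the limits of the implied bottleneck Steiner distance

Claude

*Autonomous unpublished manuscript*

**Abstract** Rehfeldt and Koch strengthened the classic edge deletion test for the Steiner tree problem by crediting non-terminals with implied profits and collecting these profits along walks. This article determines how much more can be deduced from the same profits. We consider all deletion criteria that remain applicable when the instance is enlarged without lowering the profits. Let $k$ count the terminals together with the endpoints of the tested edge. If each non-terminal has at most one profitable edge, no such criterion improves on the implied bottleneck Steiner distance by a factor above $\log_2 k+4$. The bound holds for all instances once the profits at a vertex are added instead of maximized. Planar examples attain a factor of $\log_2 k-2\log_2\log_2 k-3$, so the leading constant is sharp. The logarithmic bound depends on walks that repeat edges many times. If each edge may be traversed at most $r$ times, for fixed $r$, the worst-case factor is of order $k^{1/(\lfloor\log_2 r\rfloor+1)}$.

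**Keywords** Steiner tree problem · Reduction techniques · Bottleneck Steiner distance · Lower bounds

**Mathematics Subject Classification** 90C27 · 90C35

## 1 Introduction

An instance of the *Steiner tree problem in graphs* (SPG) consists of a connected undirected graph $G=(V,E)$, costs $c:E\to\mathbb{Q}_{>0}$, and a non-empty set $T\subseteq V$ of *terminals*. A *Steiner tree* is a subtree of $G$ that contains $T$, and one of minimum cost is sought. Exact solvers owe much of their strength to reduction techniques [3,6].

The best known of these techniques is due to Duin and Volgenant [2]. It deletes an edge that costs more than the *bottleneck Steiner distance* $s$ between its endpoints. Uchoa [8] carried this test over to the prize-collecting problem by subtracting vertex profits along paths. Rehfeldt and Koch [5] replaced the paths by walks that contain each profitable vertex at most once.

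Later, Rehfeldt and Koch [6] showed that profits also arise in the SPG itself. A non-terminal that joins a tree may offer a cheaper connection to a neighboring terminal. Collecting these *implied profits* along walks yields the *implied bottleneck Steiner distance* $s_p$. It satisfies $s_p\le s$, and the ratio $s/s_p$ is unbounded. The resulting reductions considerably strengthen the preprocessing of the solver SCIP-Jack.

Each of these distances was assessed by comparison with its predecessor. To the best of our knowledge, no limit is known on how far a further criterion, based on the same implied profits, could improve on $s_p$. This article establishes such a limit and shows that it is asymptotically attained.

### 1.1 Contribution

We define a threshold $\sigma$ that describes the strongest *monotone* deletion criterion. A criterion is monotone if it still applies after vertices and edges have been added without lowering the profits that it uses. Its running time is not restricted. Let $k$ count the terminals together with the endpoints of the tested edge. The results are as follows.

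- If one profitable edge per non-terminal is used, then $s_p\le(\log_2k+4)\,\sigma$. For arbitrary sets of profitable edges, the same bound holds when the profits at each vertex are added (Theorem 1 and Corollary 1).
- There are planar instances of maximum degree four with $s_p\ge(\log_2k-2\log_2\log_2k-3)\,\sigma$ (Theorem 2). Thus, walks do not capture everything that the profits imply, and the leading constant of the upper bound is exact.
- Suppose that walks may traverse each edge at most $r$ times. For every fixed $r$, the worst-case factor in the above setting then has order $k^{1/(\lfloor\log_2r\rfloor+1)}$ (Theorems 1 and 3). It is linear for $r=1$, of order $k^{1/2}$ for $r=2,3$, of order $k^{1/3}$ for $r=4,\dots,7$, and so on.

Reduced-cost tests and extended reduction techniques [4,6] rely on the absence of further edges. They are not monotone in general, and our upper bounds do not apply to them.

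Several ingredients have precedents. The exchange argument in Lemma 1 is taken from [6]. Savings from contraction are a standard tool since Zelikovsky [9]. The ordering in Lemma 3 is a weighted relative of the Sethi–Ullman rule [7]. Binary trees as a source of logarithmic terms are familiar from the work of Borchers and Du [1].

### 1.2 Preliminaries and notation

We write $I=(G,T,c)$ for an instance and $\operatorname{opt}(I)$ for its optimal value. Parallel edges are allowed. Throughout, $v$ and $w$ are two fixed distinct vertices, and $k:=|T\cup\{v,w\}|$. All Steiner distances refer to this pair. Logarithms are to base two. For a function $q$ and a set $U$ we set $q(U):=\sum_{u\in U}q(u)$.

For a walk $W$, both $V(W)$ and $E(W)$ are *sets*, so repeated elements count once. The set $V^\circ(W)$ is $V(W)$ without the two end vertices. Subwalks are contiguous. Given non-negative vertex weights $q$, the *excess* and the *length* of $W$ are

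$$
\operatorname{ex}_q(W):=c(E(W))-q(V^\circ(W)),\qquad
l_q(W):=\max\{\operatorname{ex}_q(W')\mid W'\text{ subwalk of }W\}.
$$

In a rooted tree, $C(u)$ is the set of children of $u$, and a *leaf* is a vertex without children. We write $n_u$ for the number of leaves of the subtree at $u$, and $c_u$ for the cost of the edge from $u$ to its parent.

## 2 From implications to thresholds

This section recalls the distance from [6] and introduces the threshold against which it will be measured.

### 2.1 The implied bottleneck Steiner distance

The *restricted bottleneck distance* $\overline b(f)$ of an edge $f$ is the least $\beta$ such that the endpoints of $f$ are joined in $G-f$ by edges of cost at most $\beta$. It is infinite if $f$ is a bridge. We call $f=\{u,t\}$ an *implication at $u$* if $u\notin T$, $t\in T$, and its *profit*

$$
p(f):=\overline b(f)-c(f)
$$

is positive. Let $F^*$ be the set of all implications. A set $F\subseteq F^*$ is *simple* if it contains at most one implication at each non-terminal.

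A *Steiner walk* has two distinct ends, contains each of them once, and contains no other terminal. A *chain* is a sequence of Steiner walks with ends in $T\cup\{v,w\}$ whose concatenation leads from $v$ to $w$.

To evaluate a Steiner walk $W$, let $q(u)$ be the largest profit of an implication at $u$ that is not in $E(W)$, or zero if there is none. The value of $W$ is $l_q(W)$, and the value of a chain is the largest value of its walks. The minimum value of a chain is the distance $s_p$ of [6].

In [6], the maximum is taken only over subwalks whose ends are profitable vertices or ends of $W$. This gives the same value, because extending a subwalk past an end of weight zero cannot decrease its excess. Formula (3) of [6] can also be read as recomputing the profits for each subwalk. That reading can only lower $s_p$, so our upper bounds on $s_p$ carry over. Both readings agree on the instances of Sect. 5.

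For $F\subseteq F^*$, define $s_F$ in the same way, but let $q(u)$ be the *sum* of the profits of the implications at $u$ in $F\setminus E(W)$. The definitions give

$$
s_\emptyset=s,\qquad s_{F^*}\le s_p,\qquad s_p\le s_F\ \text{ if $F$ is simple}.\tag{1}
$$

In particular, $s_p=s_{F^*}$ if $F^*$ is simple. Finally, $s_p^r$ and $s_F^r$ are obtained by admitting only Steiner walks that traverse each edge at most $r$ times.

### 2.2 The strongest monotone criterion

For $\gamma\ge0$, let $I+e_\gamma$ be the instance $I$ with an additional edge $e_\gamma=\{v,w\}$ of cost $\gamma$. This is the edge to be tested, and the only one allowed to have cost zero. Distances and profits are computed in $I$, as for the restricted test in [6, Corollary 1]. Define the *saving*

$$
\operatorname{sav}(I):=\operatorname{opt}(I)-\operatorname{opt}(I+e_0).
$$

If $\gamma>\operatorname{sav}(I)$, then no minimum Steiner tree of $I+e_\gamma$ contains $e_\gamma$. If $\gamma<\operatorname{sav}(I)$, then all of them do.

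An instance $I'=(G',T',c')$ is an *$F$-extension* of $I$ if

- $G$ is a subgraph of $G'$, with the same costs,
- $T'\cap V=T$, and
- $\overline b(f)$ has the same value in $I'$ as in $I$ for all $f\in F$.

Define

$$
\sigma_F:=\sup\{\operatorname{sav}(I')\mid I'\text{ is an $F$-extension of }I\}.
$$

Call a criterion *$F$-monotone* if, whenever it deletes $e_\gamma$ from $I+e_\gamma$, it also does so from $I'+e_\gamma$ for every $F$-extension $I'$. A correct $F$-monotone criterion can delete $e_\gamma$ only if $\gamma\ge\sigma_F$. Conversely, the criterion $\gamma>\sigma_F$ is correct and $F$-monotone. Any criterion whose certificate consists of a subgraph and of lower bounds on the profits of $F$ is $F$-monotone. For example, the criterion $\gamma>s_p$ is $F^*$-monotone.

The next lemma isolates the exchange argument from the proof of [6, Theorem 2].

**Lemma 1** *Let $I'$ be an $F$-extension, and let $H$ be a connected subgraph of $G'$ that contains $T'$. If all endpoints of the edges in $F'\subseteq F\setminus E(H)$ lie in $H$, then $\operatorname{opt}(I')\le c'(E(H))-p(F')$.*

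*Proof* Take a spanning tree of $H$ and insert the edges of $F'$ one at a time. Inserting $f$ closes a cycle that contains another edge of cost at least $\overline b(f)$. Deleting that edge restores a spanning tree, and the cost has dropped by at least $p(f)$. □

**Proposition 1** *For every $F\subseteq F^*$ it holds that $\sigma_F\le s_F$. Moreover, $\sigma_\emptyset=s$.*

*Proof* Let $I'$ be an $F$-extension, and let $S$ be a minimum Steiner tree of $I'+e_0$. We may assume $e_0\in E(S)$, since otherwise the saving is zero. Then $S-e_0$ consists of two trees $S_v\ni v$ and $S_w\ni w$.

An optimal chain contains a walk $W$ with one end in each tree. Let $W'$ be a minimal subwalk of $W$ with this property. Then $V^\circ(W')\cap V(S)=\emptyset$. Apply Lemma 1 to the union of $S_v$, $S_w$, and $W'$, and to the implications in $F\setminus E(W)$ at the vertices of $V^\circ(W')$. This gives $\operatorname{sav}(I')\le\operatorname{ex}_q(W')\le s_F$.

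For the second claim, let $U\subseteq T\cup\{v,w\}$ be the set of vertices reachable from $v$ by steps within $T\cup\{v,w\}$ of shortest-path distance less than $s$. Let $\overline U$ consist of the remaining vertices of $T\cup\{v,w\}$, so $w\in\overline U$. Add two terminals. Join one to all of $U$ and the other to all of $\overline U$, by edges of cost $\varepsilon$. Every Steiner tree of this instance costs at least $s$, whereas with $e_0$ a cost of $k\varepsilon$ suffices. Let $\varepsilon$ tend to zero. □

Thus, without profits the classic distance is exactly optimal, a fact that is presumably folklore. The remainder of the article concerns the gap that profits create.

## 3 From balanced trees to walks

This section constructs walks of small length in trees whose profits and costs nearly cancel. Section 4 will find such trees inside minimum Steiner trees.

Let $K$ be a tree with root $a$, and let $\theta>0$. We call $K$ *$\theta$-balanced* with respect to $q,g:V(K)\to\mathbb R_{\ge0}$ if $q(a)=0$ and

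$$
q(u)+g(C(u))\le\theta\qquad\text{for all }u\in V(K),\tag{2}
$$

$$
q(u)+g(C(u))=g(u)+c_u\qquad\text{for all }u\in V(K)\setminus\{a\}.\tag{3}
$$

By (3), $g(u)$ is the net gain of the subtree at $u$, including the edge to its parent.

Let $W$ be a walk in $K$. Its *top* is its vertex closest to $a$. The *loss* of $W$ at $u\in V(W)$ is $g(C(u)\setminus V(W))$, increased by $q(u)$ if $u$ is an end of $W$. By (2), each loss is at most $\theta$.

**Observation 1** *The excess $\operatorname{ex}_q(W)$ is at most the sum of the losses of $W$ at its vertices other than the top.*

*Proof* Let $X$ be $V(W)$ without the top. Summing (3) over $X$ gives

$$
c(E(W))=q(X)+\sum_{u\in X}g(C(u))-g(X)\le q(X)+\sum_{u\in X}g(C(u)\setminus V(W)).
$$

Now subtract $q(V^\circ(W))$. □

An *excursion* from $u$ to a child $x$ moves to $x$, performs a closed walk in the subtree at $x$, and returns to $u$. Note that a walk that contains $u$ but misses $x$ misses the entire subtree at $x$.

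### 3.1 Unrestricted walks

Suppose that the children of each vertex are ordered. Let $\psi(x)$ be the sum of $g$ over the siblings that come after $x$. Set $\Psi(u):=0$ for leaves, and otherwise

$$
\Psi(u):=\max_{x\in C(u)}\big(\psi(x)+\Psi(x)\big).
$$

The walk below collects the side branches both on its way out and on its way back.

**Lemma 2** *Let $K$ be $\theta$-balanced and let $b\in V(K)$. There is an $(a,b)$-walk $W$ in $K$ that contains $b$ only once and satisfies $l_q(W)\le2\theta+2\Psi(a)$.*

*Proof* Define closed walks $R(u)$ recursively. For a leaf, $R(u)$ is the single vertex $u$. If $u$ has the ordered children $x_1,\dots,x_d$, then $R(u)$ makes excursions to

$$
x_1,\dots,x_{d-1},x_d,x_{d-1},\dots,x_1,
$$

performing $R(x_i)$ at $x_i$. The walk $R(u)$ covers the subtree at $u$ and equals its own reversal.

For an initial segment $Q$ of $R(u)$ with last vertex $y$, we claim that

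$$
\Phi(Q):=q(y)+\sum_{z\in V(Q)}g(C(z)\setminus V(Q))\le\theta+\Psi(u).\tag{4}
$$

If $y=u$, then all excursions in $Q$ are complete, so $\Phi(Q)\le q(u)+g(C(u))\le\theta$. Otherwise, $Q$ ends with an initial segment $Q'$ of some $R(x_i)$. The children $x_1,\dots,x_i$ have been visited, and all earlier excursions are complete. Hence $\Phi(Q)\le\psi(x_i)+\Phi(Q')$, and (4) follows by induction.

Now let $W'$ be any subwalk of $R(a)$, and let $\rho$ be its top. Then $W'$ is a subwalk of $R(\rho)$. Between the first and the last occurrence of $\rho$, it consists of complete excursions. The part after the last occurrence is empty or an initial segment of some $R(x)$. By symmetry, so is the reversal of the part before the first occurrence. A vertex other than $\rho$ that lies on neither part has loss zero. Observation 1 and (4) therefore give $\operatorname{ex}_q(W')\le2(\theta+\Psi(a))$.

Finally, let $W$ be the initial segment of $R(a)$ up to the first occurrence of $b$. □

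**Lemma 3** *In a $\theta$-balanced tree, the children can be ordered such that $\Psi(a)\le\frac\theta2\log n_a$.*

*Proof* Consider a vertex $u$ and a set $C'\subseteq C(u)$ of $d\ge1$ children that have not yet been placed. We have $d-1\le\frac d2\log d$ and $\sum_{x\in C'}n_x\le n_u$. By (2) and the inequality of arithmetic and geometric means,

$$
\sum_{x\in C'}g(C'\setminus\{x\})\le(d-1)\theta\le\frac\theta2\,d\log d\le\sum_{x\in C'}\frac\theta2\log\frac{n_u}{n_x}.
$$

So some $x\in C'$ satisfies $g(C'\setminus\{x\})\le\frac\theta2\log(n_u/n_x)$. Place this child next. In the resulting order, $\psi(x)\le\frac\theta2\log(n_u/n_x)$ for all $x\in C(u)$. These bounds telescope along each path from the root to a leaf. □

### 3.2 Walks with few repetitions

The walks $R(u)$ may traverse an edge very often. The next construction limits the number of traversals.

**Lemma 4** *Let $r\ge1$ be an integer and $j:=\lfloor\log r\rfloor$. Let $K$ be $\theta$-balanced with $n_a\le L^{j+1}$ for a real $L\ge1$, and let $b\in V(K)$. There is an $(a,b)$-walk $W$ in $K$ that contains $b$ only once, traverses each edge at most $r$ times, and satisfies $l_q(W)\le(8rL-2)\theta$.*

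*Proof* Call a vertex of a walk *open* if the walk misses one of its children. Set $A_i:=(2^i-1)(2L+2)$. For $i\ge1$ and $n_u\le L^i$, we first construct a closed walk $R_i(u)$ from $u$ that covers the subtree at $u$, traverses each edge at most $2^i$ times, and has no subwalk with more than $A_i$ open vertices.

For $i=1$, take a depth-first traversal. The subtrees that a subwalk misses below distinct open vertices are disjoint. So there are at most $L$ open vertices.

For $i\ge2$, let the *core* consist of $u$ and of its descendants $x$ with $n_x>L^{i-1}$. The core is a tree with at most $L$ leaves. Traverse it depth-first. At the first and at the last visit of this traversal to a vertex $y$, insert an excursion with $R_{i-1}(x)$ to each child $x$ of $y$ outside the core. No edge is traversed more than $2^i$ times. Every open vertex of a subwalk is of one of the following kinds.

- A vertex outside the core. It is open in one of at most two incomplete excursions, so there are at most $2A_{i-1}$ such vertices.
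- A core vertex with a missed child in the core. There are at most $L$ of these, as for $i=1$.
- A core vertex with at least two children in the core. There are fewer than $L$ of these.
- Any other core vertex $y$. Every visit of the core traversal to $y$ comes with all excursions. Since $y$ is open, the subwalk starts or ends during such a visit. There are at most two such vertices.

The total is at most $2A_{i-1}+2L+2=A_i$, as required.

To obtain $W$, follow the path from $a$ to $b$. At each of its vertices other than $b$, consider the children $x$ that are not on the path. If $j\ge1$ and $n_x\le L^j$, make an excursion with $R_j(x)$. Otherwise, skip $x$. At most $L$ children are skipped, and each edge is traversed at most $2^j\le r$ times.

A subwalk of $W$ has at most $2A_j$ open vertices off the path. An open vertex on the path is the parent of a skipped child, or the first or last path vertex of the subwalk. Only open vertices and the two ends can have positive loss. Their number is at most

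$$
2A_j+L+4=2^{j+1}(2L+2)-3L\le8rL-2.
$$

Observation 1 concludes the proof. □

## 4 From minimum Steiner trees to upper bounds

For a given threshold $\theta$, we construct a single extension $I_\theta$. Either its saving is at least $\theta$, or its minimum Steiner trees contain balanced trees that lead from $v$ to $w$. Throughout this section, fix $F\subseteq F^*$ and a rational $\theta>0$.

### 4.1 The extension

Let $M$ be a minimum spanning tree of $G$, and let $M[x,y]$ be the edge set of its path between $x$ and $y$. Every implication $f$ belongs to $M$, since otherwise $\overline b(f)\le c(f)$. Moreover,

$$
c(e)\ge\overline b(f)\qquad\text{for all }e=\{x,y\}\in E\text{ and }f\in M[x,y]\setminus\{e\},\tag{5}
$$

because $e$ is then a most expensive edge of the cycle $M[x,y]\cup\{e\}$. Define

$$
\beta(x,y):=\max\big(\{\theta\}\cup\{\overline b(f)\mid f\in F\cap M[x,y]\}\big).
$$

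The instance $I_\theta$ arises from $I$ in two steps. First, for all distinct $x,y\in V$ with $\beta(x,y)<\infty$, add an *auxiliary edge* $\{x,y\}$ of cost $\beta(x,y)$. Second, attach a new pendant terminal to each vertex of $\{v,w\}\setminus T$, by an edge of cost $\theta$. Then $I_\theta$ has $k$ terminals, and all its Steiner trees contain $v$ and $w$.

**Lemma 5** *The instance $I_\theta$ is an $F$-extension of $I$.*

*Proof* Let $f\in F$. A path in $I_\theta$ that joins the endpoints of $f$ and avoids $f$ contains an edge $\{x,y\}$ with $f\in M[x,y]$. By (5) or by the definition of $\beta$, this edge costs at least $\overline b(f)$. So $\overline b(f)$ does not decrease, and it clearly does not increase. □

Call $f\in F$ *strong* if $\overline b(f)>\theta$. Call an edge of $G$ *light* if it is not strong and costs less than $\theta$. We will use three properties.

(a) If $x$ and $x'$ are joined by a path of light edges, then $\beta(x,x')=\theta$, and $\beta(x,y)=\beta(x',y)$ for all $y\in V$.

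(b) An edge $\{x,y\}$ of $I_\theta$ with $x,y\in V$ that is neither light nor strong costs at least $\beta(x,y)$.

(c) A strong edge $f=\{x,y\}$ satisfies $\beta(x,y)=c(f)+p(f)$.

For (a), inequality (5) shows that $M[x,x']$ contains no strong edge. Hence $M[x,y]$ and $M[x',y]$ contain the same strong edges. Property (b) follows from (5) for edges of $G$, and holds by definition for auxiliary edges. Property (c) holds because $M[x,y]=\{f\}$.

Let $S$ be a minimum Steiner tree of $I_\theta$. A *light component* is a connected component of the forest with vertex set $V(S)\cap V$ formed by the light edges of $S$. For $u\in V\setminus T$, let $\pi(u)$ be the total profit of the strong edges of $S$ at $u$.

**Lemma 6** *Let $K$ be a light component, and let $a,b\in V(K)$ with $V(K)\cap\{v,w\}\subseteq\{a,b\}$. Set $Z:=(V(K)\cap T)\cup\{a,b\}$. When rooted at $a$, the tree $K$ has at most $k$ leaves. It is $\theta$-balanced with respect to functions $q,g$ that satisfy $q(u)\le\pi(u)$ for all $u\in V(K)\setminus Z$.*

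*Proof* Root $S$ at $a$. The subtrees of $S$ at distinct leaves of $K$ are disjoint, and each contains a terminal of $I_\theta$ because $S$ is optimal. This bounds the number of leaves. For the second claim, we first derive an inequality from the optimality of $S$. We then bound the gain of each subtree, and finally choose $q$ and $g$.

Let $X$ be a subtree of $K$, and let $\emptyset\ne J\subseteq V(X)$. Assume that each vertex of $V(X)\setminus J$ lies outside $Z$ and has all its incident edges of $K$ in $X$. We claim that

$$
c(E(X))\le(|J|-1)\,\theta+\pi(V(X)\setminus J).\tag{6}
$$

We may assume that the right-hand side is finite. Fix $z\in J$. Delete the edges of $X$ from $S$, and join $z$ to the other vertices of $J$ by auxiliary edges. By (a), each of these costs $\theta$.

Next, consider a remaining edge $\{u,y\}$ of $S$ with $u\in V(X)\setminus J$. Since $S$ is a tree, $y\notin V(X)$. By assumption, the edge is not light, and it does not lead to a new pendant terminal. Replace it by the auxiliary edge $\{z,y\}$, which costs $\beta(u,y)$ by (a). By (b) and (c), this raises the cost only for a strong edge, and then exactly by its profit. Finally, delete the now isolated vertices of $V(X)\setminus J$. The result is a Steiner tree of $I_\theta$, so the optimality of $S$ gives (6).

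Now define $\mu$ from the leaves upwards. Set $\mu(u):=\theta$ for $u\in Z$, and otherwise

$$
\mu(u):=\min\Big\{\theta,\ \pi(u)+\sum_{x\in C(u)}(\mu(x)-c_x)\Big\}.\tag{7}
$$

We claim that $\mu(x)\ge c_x$ for all $x\ne a$. Let $u$ be the parent of $x$. Start with the tree $X$ that consists of the edge $\{u,x\}$. Repeatedly add all children of each included vertex $y\ne u$ with $\mu(y)<\theta$. Let $J$ consist of $u$ and of the included vertices $y\ne u$ with $\mu(y)=\theta$. Then (6) applies, and unfolding (7) gives

$$
\mu(x)-c_x=(|J|-1)\,\theta+\pi(V(X)\setminus J)-c(E(X))\ge0.
$$

It remains to choose $q$ and $g$. Set $\hat\pi:=\theta$ on $Z$ and $\hat\pi:=\pi$ elsewhere. We proceed from the root downwards and maintain $0\le g(x)\le\mu(x)-c_x$ for $x\ne a$. Set $q(a):=0$, and set $g:=0$ on $a$ and its children. Once $g(u)$ is fixed for some $u\ne a$, we have

$$
0\le g(u)+c_u\le\mu(u)\le\hat\pi(u)+\sum_{x\in C(u)}(\mu(x)-c_x).
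$$

We can therefore choose $q(u)\in[0,\hat\pi(u)]$ and $g(x)\in[0,\mu(x)-c_x]$ for $x\in C(u)$ such that (3) holds. Inequality (2) follows from $\mu(u)\le\theta$. □

### 4.2 The upper bounds

**Theorem 1** *For every SPG instance, every $F\subseteq F^*$, and every integer $r\ge1$, it holds that*

$$
s_F\le(\log k+4)\,\sigma_F\qquad\text{and}\qquad s_F^r\le8r\,k^{1/(\lfloor\log r\rfloor+1)}\,\sigma_F.
$$

*Moreover, both bounds hold with $\theta$ in place of $\sigma_F$ whenever $\operatorname{sav}(I_\theta)<\theta$.*

*Proof* By Lemma 5, $\operatorname{sav}(I_\theta)<\theta$ for every rational $\theta>\sigma_F$. It thus suffices to prove the last statement.

Let $S$ be a minimum Steiner tree of $I_\theta$, and let $P$ be its path from $v$ to $w$. Any edge of $P$ can be exchanged for $e_0$, so it costs at most $\operatorname{sav}(I_\theta)<\theta$. Hence each edge of $P$ is light or strong. Let $f_1,\dots,f_m$ be the strong ones, in the order of $P$. Deleting them leaves subpaths from $a_i$ to $b_i$ for $i=0,\dots,m$, where $a_0=v$ and $b_m=w$. Since $S$ is a tree, these subpaths lie in distinct light components $K_0,\dots,K_m$.

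Apply Lemma 6 to each $K_i$ with $a_i$ and $b_i$, and write $q$ for the resulting weights. Lemmas 2 and 3 give $(a_i,b_i)$-walks $W_i$ in $K_i$ that contain $b_i$ only once and satisfy

$$
l_q(W_i)\le(\log k+2)\,\theta.\tag{8}
$$

Concatenate $W_0,f_1,W_1,\dots,f_m,W_m$. Cut this walk at every occurrence of a vertex of $T\cup\{v,w\}$, and discard the closed pieces. The remaining pieces form a chain.

Let $W$ be one of these pieces, and let $W''$ be a subwalk of $W$. Each $f_i$ has a terminal endpoint, so it can only be the first or the last edge of $W$. Consequently, for some $i$, the walk $W''$ consists of a subwalk $W'$ of $W_i$, possibly preceded by $f_i$ and possibly followed by $f_{i+1}$. In particular, $V^\circ(W')\subseteq V^\circ(W'')$.

Let $u\in V^\circ(W')$. Then $u\notin T$ and $u\ne b_i$. If $u=a_i$, then $q(u)=0$. Otherwise $q(u)\le\pi(u)$. In the latter case, no implication counted in $\pi(u)$ lies on $W$, because $f_1,\dots,f_m$ meet $K_i$ only in $a_i$ and $b_i$. In both cases, the definition of $s_F$ credits $u$ with at least $q(u)$. The excess of $W''$ is therefore at most $\operatorname{ex}_q(W')+2\theta$, and (8) yields $s_F\le(\log k+4)\theta$.

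For the second bound, obtain the walks $W_i$ from Lemma 4 with $L:=k^{1/(\lfloor\log r\rfloor+1)}$, and argue in the same way. □

For the original distance $s_p$, one obtains the following obstruction to stronger criteria.

**Corollary 1** *Let $F$ be simple. Then $s_p\le(\log k+4)\,\sigma_F$. Moreover, for every $0<\gamma<s_p/(\log k+4)$ there is an $F$-extension $I'$, all of whose new edges cost more than $\gamma$, such that every minimum Steiner tree of $I'+e_\gamma$ contains $e_\gamma$.*

*Proof* The first claim follows from (1) and Theorem 1. For the second, choose a rational $\theta$ with $\gamma<\theta<s_p/(\log k+4)$. Then $s_F>(\log k+4)\theta$, so Theorem 1 gives $\operatorname{sav}(I_\theta)\ge\theta>\gamma$. Take $I':=I_\theta$. □

## 5 Matching lower bounds

This section shows that both bounds of Theorem 1 are asymptotically attained. We begin with a way to prescribe implied profits.

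Let $H$ be a connected graph with edge costs that contains $v$ and $w$. Let $u_1,\dots,u_n$ with $n\ge2$ be a list of vertices of $H$, and set $D:=c(E(H))+3$. To *attach profits* to the list, add new vertices $t_1,\dots,t_n$, edges $\{u_i,t_i\}$ of cost $D$, and edges $\{t_i,t_{i+1}\}$ of cost $D+2$. Set $T:=\{t_1,\dots,t_n\}$, so $k=n+2$.

We have $\overline b(\{u_i,t_i\})=D+2$. Hence the implications are exactly the edges $\{u_i,t_i\}$, each with profit 2. A chain that leaves $H$ has a larger value than any $(v,w)$-path in $H$. If the listed vertices are distinct, then $F^*$ is simple and

$$
s_p=\min\{l_q(W)\mid W\text{ is a Steiner walk from $v$ to $w$ in }H\},\tag{9}
$$

where $q$ is 2 on the list and 0 elsewhere. The analogous formula holds for $s_p^r$.

The construction also explains why Corollary 1 requires $F$ to be simple. Let $H$ be a path from $v$ to $w$ with edges of cost 4, and list each inner vertex twice. Then $s_{F^*}=4$, but $s_p=k+2$.

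### 5.1 Beyond walks

In the next example, small losses accumulate along a path. Each loss can be recovered by exchanging a part of the path for a deep tree. A walk, however, can make this exchange only by crossing the top of the tree, far from any profit.

**Theorem 2** *For every integer $h\ge2$ there is a planar instance of maximum degree four, with $F^*$ simple and $k=2h^22^h+2$, such that*

$$
\sigma_{F^*}\le2+\frac1h\qquad\text{and}\qquad s_p\ge2h-\frac1h.
$$

*In particular, $s_p\ge(\log k-2\log\log k-3)\,\sigma_{F^*}$.*

*Proof* Set $\varepsilon:=1/h$, $N:=2h^2$, and $n:=N2^h$. Start with a *base path* $v=u_0,u_1,\dots,u_n,u_{n+1}=w$. Divide $u_1,\dots,u_n$ into $N$ consecutive *blocks* of $2^h$ vertices. Path edges within a block cost 2. The other $N+1$ path edges are called *long* and cost $2+\varepsilon$.

Above each half of each block, place a complete binary tree of height $h-1$ with unit costs. Its leaves are the vertices of that half, in their order on the path. Join the two roots of each block by a *top edge* of cost $2-\varepsilon$. The resulting *block tree* costs

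$$
2(2^h-2)+2-\varepsilon=2(2^h-1)-\varepsilon,
$$

which is $\varepsilon$ less than the cost of the path edges within the block. Call this graph $H$, and attach profits to $u_1,\dots,u_n$. Drawing the terminals below the base path shows that the instance is planar. Its maximum degree is four.

First, we bound $\sigma_{F^*}$. Consider an $F^*$-extension, and define $S$, $S_v$, and $S_w$ as in the proof of Proposition 1. There are indices $i<i'$ such that $u_i\in V(S_v)$, $u_{i'}\in V(S_w)$, and no base vertex between them lies in $S$. Take the base path from $u_i$ to $u_{i'}$. For each block that lies strictly between these two vertices, replace its path edges by its block tree.

Any two consecutive long edges of this subpath enclose such a block. The resulting connected graph therefore costs at most $2(i'-i)+\varepsilon$. Add it to $S_v\cup S_w$, and apply Lemma 1 with the implications at $u_{i+1},\dots,u_{i'-1}$. The saving is at most

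$$
2(i'-i)+\varepsilon-2(i'-i-1)=2+\varepsilon.
$$

Second, we bound $s_p$ by means of (9). Let $W$ be a Steiner walk from $v$ to $w$ in $H$, and cut it at every occurrence of a base vertex. Each piece is a path edge or a walk in one block tree, and no piece has a profitable inner vertex. Suppose that a piece runs through a block tree from one half of the block to the other. Then

$$
l_q(W)\ge2(h-1)+2-\varepsilon=2h-\varepsilon.
$$

Suppose now that there is no such piece, and let $U$ be the set of base vertices on $W$. The ends of each piece are connected within that piece without a top edge. So $E(W)$ contains a tree $Q$ that spans $U$, uses no top edge, and has all its vertices of degree one in $U$.

Split $Q$ at the vertices of $U$. A part with $d$ vertices from $U$ is a path edge or a subtree of one of the binary trees. In the latter case it has $d-1$ vertices with two children. Either way, it costs at least $2(d-1)$. The numbers $d-1$ sum to $|U|-1$. Moreover, $Q$ contains all long edges, because each of them separates $v$ from $w$ in $H$. Hence

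$$
l_q(W)\ge\operatorname{ex}_q(W)\ge2(|U|-1)+(N+1)\varepsilon-2(|U|-2)>2h.
$$

Finally, $(2h-\varepsilon)/(2+\varepsilon)>h-1$. From $2^h\le k\le4h^22^h$ we obtain $h-1\ge\log k-2\log\log k-3$. □

### 5.2 The need for repetitions

The last example nests side branches that must be collected both on the way out and on the way back. Each level of nesting essentially doubles the number of traversals. The lower bound holds even against $s_p$ itself.

**Theorem 3** *Let $r\ge1$ be an integer and $j:=\lfloor\log r\rfloor$. There are planar instances of maximum degree three, with $F^*$ simple and $k$ arbitrarily large, such that*

$$
\frac{s_p^r}{\sigma_{F^*}}\ \ge\ \frac{s_p^r}{s_p}\ \ge\ \frac{2-r^{1/(j+1)}}{8(j+3)}\;k^{1/(j+1)}.
$$

*The coefficient is positive, since $r<2^{j+1}$.*

*Proof* Fix an integer $L\ge3$. We define trees $B_i$ with unit costs, each with a *root* and a *tip*. The tree $B_0$ is a single edge from its root to its tip. For $i\ge1$, the tree $B_i$ has a *spine* $z_0,\dots,z_{L+1}$ with root $z_0$ and tip $z_{L+1}$. Each of $z_1,\dots,z_L$ is identified with the root of its own copy of $B_{i-1}$.

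Let $H:=B_{j+1}$, with root $v$ and tip $w$. Attach profits to all leaves of $H$, listed in the order of a planar drawing. The instance is planar and has maximum degree three. Further,

$$
k=2+\sum_{i=0}^{j+1}L^i\le(2L)^{j+1}.\tag{10}
$$

Every vertex of $H$ other than the root and the leaves has two children. So $H$ is 2-balanced with respect to $q$ and $g\equiv1$. At each vertex with two children, place the attached copy before the continuation of the spine. Then $\Psi(v)=j+1$. Take the walk from Lemma 2, starting at its last occurrence of $v$. By (9),

$$
s_p\le2j+6.\tag{11}
$$

For the lower bound, define the *gain* of a subtree of $B_i$ that contains the root as its total weight $q$ minus its cost. The gain is at most 1, and it is at most 0 if the subtree misses the tip. This is clear for $B_0$. For $i\ge1$, use induction. If the last spine vertex of the subtree is $z_d$ with $d\le L$, then its gain is at most $d-d=0$. If it contains the tip, then its gain is at most $L+2-(L+1)=1$.

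Let $W$ be a Steiner walk from $v$ to $w$ in $H$ that traverses each edge at most $r$ times. Set $\ell:=l_q(W)$, and assume first that $\ell<L$. A *passage* of a copy of $B_i$ is a subwalk of $W$ that stays in this copy and runs from its root to its tip, or from its tip to its root. We claim that every passage of a copy of $B_i$ makes at least $(2(L-\ell))^i$ steps along copies of $B_0$.

The claim is clear for $i=0$. For $i\ge1$, a passage pays $L+1$ for the spine and receives no profit for the tip, which is one of its ends. Its excess is at most $\ell$. By the bounds on the gain, it therefore visits the tips of at least $L-\ell$ attached copies of $B_{i-1}$. For each of them, it contains one passage towards the tip and a later one back. These passages share no step, and the claim follows by induction.

The walk $W$ is itself a passage of $B_{j+1}$, and $H$ contains $L^{j+1}$ copies of $B_0$. Thus $(2(L-\ell))^{j+1}\le rL^{j+1}$, that is,

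$$
\ell\ge\frac{2-r^{1/(j+1)}}2\,L.
$$

This inequality also holds if $\ell\ge L$. Together with (10) and (11), it gives the second inequality of the theorem. The first follows from Proposition 1 and (1). □

## 6 Conclusion and outlook

This article has compared the implied bottleneck Steiner distance with the strongest monotone criterion based on the same implications. With one implication per vertex, or with added profits, the worst-case gap is at most $\log k+4$. For infinitely many $k$, it is at least $\log k-2\log\log k-3$. To gain more than this in a single deletion test, one has to use information beyond a subgraph and its implied profits.

The results also bear on the approximation of $s_p$, which [6] names as a route for improvement. The heuristic in [6, Sect. 2.3] searches along paths, and this restriction alone can cost a factor linear in $k$. Two traversals per edge reduce the worst-case factor to order $\sqrt k$, but no fixed number of traversals makes it polylogarithmic. Our upper bounds show that suitable walks exist. They do not give a polynomial algorithm, because the construction starts from a minimum Steiner tree. Whether a search over walks with few repetitions pays off on benchmark instances remains to be tested.

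On the theoretical side, the second-order term of the gap is open. It would also be interesting to find analogous limits for edge contraction and node replacement.
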